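\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{\mathsf{T}}
\renewcommand{\phi}{\varphi}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{A criterion for convexity-preserving random walk\\ approximations of controlled diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the controlled diffusions with continuous coefficients that can be approximated by random walks (finitely many noise values, fixed probabilities, continuous system function) whose Bellman operators preserve convexity for all convex costs. The drift must be affine, and the covariance must have a square root, possibly with infinitely many columns, that satisfies a second order inequality. The Gaussian Euler scheme needs such a root only along each line separately. We give a quadratic covariance in dimension three for which that scheme preserves convexity while no random walk approximation does.
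\end{abstract}

\medskip {\small \textbf{MSC2020 subject classifications:} (Primary) 93E20, 90C39, (Secondary) 60E15, 65C30.}

\section{Introduction}

In this paper, we determine when a controlled diffusion can be replaced by a random walk without losing convexity. By a random walk we mean a recursion $X_{j+1}=\Psi(X_j,\gamma_j,\xi_{j+1})$ in which $\Psi$ is continuous and the noise takes finitely many values with fixed probabilities. We ask that its Bellman operator map convex functions to convex functions, whatever the convex running costs. The number of noise values may grow as the time step shrinks, and $\Psi$ need not be of Euler type.

Suppose that the coefficients are continuous and that the action space is compact and convex with non-empty interior. We prove that such an approximation exists if and only if the drift is affine and the covariance $a$ has what we call an \emph{outward} square root $\sigma$ (Theorem~\ref{thm:finite}). For a smooth root, this means that
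\[
 (\sigma^\T p)\cdot\partial_v^2(\sigma^\T p)\ge0
\]
for all vectors $p$ and all directions $v$ in the state-action space. In general the inequality is understood in an integrated form, and $\sigma$ may have infinitely many columns. When the condition holds, one can use an Euler scheme with a modified root and with noise uniformly distributed on the lattice points of a ball.

We also settle the question for Gaussian noise. The Gaussian Euler scheme preserves convexity if and only if the drift is affine and $\sqrt{p\cdot ap}$ is convex for every $p$. The condition on $a$ holds exactly when $a$ has an outward root along every line (Theorem~\ref{thm:gauss}). Finite noise thus requires a single root that serves all lines at once. The two requirements agree for a scalar state and differ already in the plane. In dimension three they differ for a covariance with quadratic entries, and there the obstruction persists for discontinuous system functions (Theorem~\ref{thm:choi}).

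The question is prompted by the work of Bet and Fischer \cite{BF}. Their algorithm builds subsolutions out of hyperplanes, and its key assumption is that the Bellman operator preserves a class of convex functions. They regard their problems as time discretizations, and in their experiments they use Rademacher noise in place of Gaussian noise, so that expectations become finite sums. For their linear-convex and monotone-convex models this choice has no effect on convexity, which holds for each noise value separately. The same is true of the convex stochastic programs treated by stochastic dual dynamic programming \cite{PP}. The assumption of \cite{BF}, however, concerns only the expectation. It is natural to ask how far it reaches when that expectation has to be a finite sum.

Our results place this assumption in three ways. First, it covers diffusions that cannot be approximated by convex stochastic programs in the same state variable (Example~\ref{ex:program}). Second, it does not cover all diffusions that preserve convexity in continuous time (Example~\ref{ex:scalar}). Third, it can hold for a Gaussian scheme and yet fail for every consistent finite replacement of the noise (Theorem~\ref{thm:choi}).

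We now review related work. In continuous time, a scalar diffusion with affine drift preserves convexity without any convexity of its volatility; see \cite{EJS} and, for Lipschitz coefficients, \cite[Theorem~3.2]{JP1}. In several dimensions the property is rare, and it was characterized by Janson and Tysk \cite{JT} and by Lions and Musiela \cite{LM}. Their conditions concern the parabolic equation itself, whereas ours concern its discretizations. Jourdain and Pag\`es \cite[Proposition~3.3]{JP1} show that, for an autonomous scalar equation, the convex ordering of two-time marginals forces $|\sigma|$ to be convex. We find that finite noise forces the same.

Euler schemes are a standard tool for propagating convexity. Liu and Pag\`es \cite{LP} use a matrix convexity condition on $\sigma$. The closest work to our Gaussian result is \cite{JP2}, where Jourdain and Pag\`es compare a Gaussian law with a Gaussian mixture. They give a sufficient condition, the existence of a suitable Gaussian coupling, and a necessary condition on directional standard deviations, and they leave open whether the two differ. Gu\'eant \cite[Theorem~3]{G} proves that, for two components in dimension two, the comparison is decided by one-dimensional projections. We use the coupling idea of \cite{JP2}, and we show by a classical factorization theorem \cite{CLR} that for two components their conditions are equivalent in every dimension. These Gaussian results do not decide the case of finite noise, for which we know of no earlier characterization.

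Our notion of approximation is the local consistency of Kushner and Dupuis \cite{KD}. For chains on a grid, positivity of the transition probabilities is known to restrict the covariances that a given stencil can reproduce; see \cite{R}. The restriction found here comes from convexity instead, and no increase in the number of noise values removes it. Our three-dimensional example uses a biquadratic form that is non-negative but not a sum of squares. Such forms were discovered by Choi \cite{C}, and we take the one of Choi and Lam \cite{CL}.

The sections are arranged as follows. Section~\ref{sec:problem} sets up the problem and defines outward roots. Section~\ref{sec:scheme} presents the scheme and shows that it preserves convexity. Section~\ref{sec:finite} proves the characterization for finite noise, and Section~\ref{sec:gauss} the one for Gaussian noise. Section~\ref{sec:examples} contains the examples.

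\section{The approximation problem}\label{sec:problem}

The state space is $\R^d$ and the action space is $\Gamma\subset\R^{d_2}$, where $d_2=0$ means that there is no control. We write $z=(x,\gamma)$ for the points of $\cZ\doteq\R^d\times\Gamma\subset\R^n$, $n\doteq d+d_2$, and $\cZ^\circ$ for the interior of $\cZ$. The controlled diffusion
\[
 dX=b(X,\gamma)\,dt+a(X,\gamma)^{1/2}\,dW
\]
enters only through its coefficients $b\colon\cZ\to\R^d$ and $a\colon\cZ\to\mathbb S^d_+$. Here $\mathbb S^d_+$ is the set of positive semidefinite $d\times d$ matrices. For $p\in\R^d$, set $a_p\doteq p\cdot ap$. We denote by $\partial_v$ the derivative in direction $v$ and by $\rho_\delta$ a standard mollifier of radius $\delta$.

A \emph{system} consists of a probability measure $\mu$ on some $\R^{d_1}$ and a system function $\Psi\colon\cZ\times\R^{d_1}\to\R^d$. With $\xi$ a random variable of law $\mu$, set
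\[
 Pg(z)\doteq\Mean g(\Psi(z,\xi)),\qquad \bar\Psi(z)\doteq\Mean\Psi(z,\xi),\qquad \psi\doteq\Psi-\bar\Psi.
\]
We consider two kinds of systems. A system is \emph{finite} if $\mu$ has finite support. It is \emph{Gaussian} if $\mu$ is standard normal and $\Psi(z,y)=\bar\Psi(z)+\sigma(z)y$ for a matrix function $\sigma$. Unless stated otherwise, we assume the following.
\begin{enumerate}[(H1)]
\item The set $\Gamma$ is compact and convex with non-empty interior.
\item The coefficients $b$ and $a$ are continuous.
\item System functions are continuous.
\end{enumerate}

\begin{definition}
A system \emph{preserves convexity} if the Bellman operator
\[
 \mathcal L(g)(x)\doteq\min_{\gamma\in\Gamma}\{f(x,\gamma)+Pg(x,\gamma)\}
\]
yields a convex function for every continuous convex $f\colon\cZ\to[0,\infty)$ and every Lipschitz convex $g\colon\R^d\to[0,\infty)$.
\end{definition}

\begin{lemma}\label{lem:joint}
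A finite or Gaussian system preserves convexity if and only if $Pg\colon\cZ\to(-\infty,\infty]$ is convex for every convex $g\colon\R^d\to\R$. In this case $\bar\Psi$ is affine.
\end{lemma}

\begin{proof}
The condition is sufficient because partial minimization preserves convexity. Conversely, let $g\ge0$ be Lipschitz and convex, so that $Pg$ is continuous. Let $S\subset\cZ$ be a compact segment along which $x$ is not constant, and take $f=k\operatorname{dist}(\cdot,S)$. For $(x,\gamma)\in S$, the minimizers defining $\mathcal L(g)(x)$ tend to $\gamma$ as $k\to\infty$, so $\mathcal L(g)(x)\to Pg(x,\gamma)$. Hence $Pg$ is convex along $S$, and by continuity along all segments.

A Lipschitz convex $g$ of arbitrary sign is the decreasing limit of $(g+k)^+-k$, and any convex function is an increasing limit of Lipschitz convex ones. This gives the first claim. For the second, take $g$ linear.
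\end{proof}

A finite system that preserves convexity, together with non-negative continuous convex costs, therefore satisfies assumptions (A1)--(A5) of \cite{BF} for the class of all non-negative convex functions. Their assumption (A6) holds too if the initial law has compact support, since trajectories are then bounded. Their algorithm and its convergence theorem thus apply to the discrete time problem.

\begin{definition}
A \emph{random walk approximation} of $(b,a)$ is a family $(\Psi_h,\mu_h)_{0<h\le1}$ of finite systems such that, locally uniformly on $\cZ$ as $h\to0$,
\begin{equation}\label{eq:consistent}
 \frac{\bar\Psi_h(z)-x}{h}\to b(z),\quad \frac{\Cov\Psi_h(z,\xi)}{h}\to a(z),\quad \max_{y\in\supp\mu_h}|\Psi_h(z,y)-x|\to0.
\end{equation}
It preserves convexity if each of its systems does.
\end{definition}

We come to the central notion. Let $U$ be an open convex subset of a Euclidean space, and let $a\colon U\to\mathbb S^d_+$ be continuous. A \emph{root} of $a$ is a family of vectors $\sigma_p(z)$ in a real Hilbert space, linear in $p\in\R^d$, such that $|\sigma_p(z)|^2=a_p(z)$. If the Hilbert space is $\R^m$, then $\sigma_p=\sigma^\T p$ for a $d\times m$ matrix function $\sigma$ with $\sigma\sigma^\T=a$.

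\begin{definition}
A root is \emph{outward} if, for all $p,z,v$, the functions $\phi(t)\doteq\sigma_p(z+tv)$ and $u(t)\doteq a_p(z+tv)$ satisfy
\begin{equation}\label{eq:outward}
 \frac{u(t_4)-u(t_3)}{t_4-t_3}-\frac{u(t_2)-u(t_1)}{t_2-t_1}\ \ge\ 2\,\frac{|\phi(t_3)-\phi(t_2)|^2}{t_3-t_2}
\end{equation}
whenever $t_1<t_2<t_3<t_4$ lie in their domain. Let $\cO(U)$ be the set of continuous functions $a\colon U\to\mathbb S^d_+$ that have an outward root.
\end{definition}

\begin{lemma}\label{lem:cone}
\begin{enumerate}[(i)]
\item If $\sigma$ is an outward root of $a$, then each $a_p$ is convex and each $\sigma_p$ is continuous.
\item A root of class $C^2$ is outward if and only if $\sigma_p\cdot\partial_v^2\sigma_p\ge0$ for all $p,v$.
\item The set $\cO(U)$ is a convex cone. If $U_k\uparrow U$, $a^k\in\cO(U_k)$, and $a^k\to a$ pointwise, then $a\in\cO(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
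(i) Letting $t_3\downarrow t_2$ shows that the slopes of $u$ are non-decreasing. If $|v|=1$ and $t_2-t_1=t_4-t_3$ is a fixed small number, the left side of \eqref{eq:outward} is locally bounded. Hence $\sigma_p$ is locally H\"older continuous.

(ii) Shrinking the four points to one gives $u''\ge2|\phi'|^2$. Conversely, under this inequality the left side of \eqref{eq:outward} is at least $\int_{t_2}^{t_3}u''\ge2\int_{t_2}^{t_3}|\phi'|^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:outward}. Now use $u''-2|\phi'|^2=2\phi\cdot\phi''$.

(iii) Multiples and direct sums of outward roots are outward. Let $\sigma^k$ be an outward root of $a^k$. The kernels $\sigma^k_p(z)\cdot\sigma^k_{p'}(z')$ are bounded in $k$ for each fixed argument, so they converge pointwise along a free ultrafilter. The limit is a positive semidefinite kernel, bilinear in $(p,p')$. It is therefore the kernel of a root of $a$, with values in its reproducing kernel Hilbert space. Inequality \eqref{eq:outward} is linear in the kernel and passes to the limit. Finally, $a$ is continuous because each $a_p$ is finite and convex.
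\end{proof}

For instance, every affine root is outward. If $s\ge0$ is convex, then $s^2\Id\in\cO(U)$, by mollification of $s$. Outward roots remain outward under affine substitutions in $z$.

\section{The scheme}\label{sec:scheme}

In this section we turn an outward root into a finite system. Let $\nu$ be the uniform distribution on the closed unit ball of $\R^m$, and let $\nu_k$ be the uniform distribution on the points of $k^{-1}\mathbb Z^m$ in that ball. By symmetry, $\nu_k$ is centered and its covariance is a positive multiple of the identity. Call a pair $(S,W)$ of $d\times m$ matrices \emph{positive} if $S^\T p\cdot W^\T p>0$ for all $p\ne0$.

The point of the next lemma is that a single lattice works for all convex functions, with no error term.

\begin{lemma}\label{lem:lattice}
Let $\mathcal K$ be a compact set of positive pairs. For all sufficiently large $k$,
\begin{equation}\label{eq:lattice}
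 \int\nabla g(Sy)\cdot Wy\;\nu_k(\mathrm dy)\ge0
\end{equation}
for every $(S,W)\in\mathcal K$ and every convex $g\in C^1(\R^d)$.
\end{lemma}

\begin{proof}
In a positive pair, $S$ has rank $d$. Replacing $(S,W,g)$ by $(LS,LW,g\circ L^{-1})$ with $L=(SS^\T)^{-1/2}$, we may assume that $SS^\T=\Id$ on $\mathcal K$. Choose $\kappa,M>0$ such that $S^\T p\cdot W^\T p\ge\kappa|p|^2$ and $\|W\|\le M$ on $\mathcal K$. Since $\nu_k$ is centered, we may subtract an affine function from $g$ and assume $g\ge0=g(0)$. Then $g(w)\le\nabla g(w)\cdot w$.

We first bound the integrand. Choose $\theta\in(0,1)$ with $M\sqrt{2\theta}\le\kappa/2$, and set $r\doteq1-\theta/2$ and $G\doteq\max_{|w|\le r}g(w)$. Let $|y|\le1$, and suppose that $p\doteq\nabla g(Sy)\ne0$. Then $e\doteq S^\T p/|p|$ is a unit vector. If $e\cdot y\ge1-\theta$, then $|y-e|^2\le2\theta$, so
\[
 p\cdot Wy\ge p\cdot We-M\sqrt{2\theta}\,|p|\ge\kappa|p|/2.
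\]
If $e\cdot y<1-\theta$, then convexity gives
\[
 G\ge g(rp/|p|)\ge g(Sy)+r|p|-p\cdot Sy\ge\theta|p|/2.
\]
With $C\doteq(\kappa+2M)/\theta$, we obtain in all cases
\begin{equation}\label{eq:pointwise}
 \nabla g(Sy)\cdot Wy\ge\tfrac\kappa2|\nabla g(Sy)|-CG.
\end{equation}

Suppose now that \eqref{eq:lattice} fails for infinitely many $k$, with data $(S_k,W_k,g_k)$. By \eqref{eq:pointwise} the corresponding numbers $G$ are positive, and we scale $g_k$ so that $G=1$. Then
\[
 \int g_k(S_ky)\,\nu_k(\mathrm dy)\le\int|\nabla g_k(S_ky)|\,\nu_k(\mathrm dy)\le2C/\kappa.
\]
Let $|w|\le R<1$. The tangent plane at $w$ shows that $g_k(S_ky)\ge g_k(w)$ on a cap $\{|y|\le1:\ e\cdot y\ge R\}$ with $|e|=1$. Every such cap contains a ball of radius $(1-R)/2$, so for large $k$ its $\nu_k$-measure is bounded below independently of $e$. Hence the $g_k$ are locally uniformly bounded in the open unit ball. Along a subsequence, $(S_k,W_k)\to(S,W)\in\mathcal K$, and $g_k$ converges locally uniformly in that ball to a convex function $g$ with $g\ge0=g(0)$ and $\max_{|w|\le r}g(w)=1$.

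Let $\chi\colon[0,1]\to[0,1]$ be continuous, equal to one on $[0,R]$ and to zero near $1$. By \eqref{eq:pointwise},
\[
 \int\chi(|y|)\,\nabla g_k(S_ky)\cdot W_ky\;\nu_k(\mathrm dy)\le C\,\nu_k(|y|>R).
\]
These integrands are uniformly bounded for large $k$. If $y_k\to y$ with $|y|<1$, and $g$ is differentiable at $Sy$, then $\nabla g_k(S_ky_k)\to\nabla g(Sy)$ \cite[Theorem~24.5]{Ro}. This applies to $\nu$-almost every $y$. Since $\nu_k\to\nu$ weakly, the extended continuous mapping theorem gives
\begin{equation}\label{eq:upper}
 I(W)\le C(1-R^m),\quad\text{where } I(V)\doteq\int\chi(|y|)\,\nabla g(Sy)\cdot Vy\;\nu(\mathrm dy).
\end{equation}

The function $\Theta(y)\doteq\int_{|y|}^1s\chi(s)\,\mathrm ds$ is non-negative, vanishes near the unit sphere, and has gradient $-\chi(|y|)y$. If $g$ is smooth, integration by parts yields
\[
 I(V)=\int\Theta(y)\tr\bigl(V^\T D^2g(Sy)\,S\bigr)\,\nu(\mathrm dy).
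\]
Diagonalizing $D^2g\ge0$, we find $I(W)\ge\kappa I(S)$. This inequality extends to non-smooth $g$ by mollification. Together with \eqref{eq:upper}, it gives
\[
 \kappa\int_{|y|\le R}g(Sy)\,\nu(\mathrm dy)\le\kappa I(S)\le C(1-R^m).
\]
Letting $R\uparrow1$ shows that $g=0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:scheme}
Let $K\subset\cZ$ be non-empty, compact and convex. Let $\sigma$ be a $d\times m$ matrix function of class $C^2$ on a neighborhood of $K$ in $\R^n$, with
\begin{equation}\label{eq:strict}
 \sigma_p\cdot\partial_v^2\sigma_p>0\quad\text{on $K$ for all } p\ne0,\ v\ne0.
\end{equation}
Then there are a $C^2$ function $\hat\sigma\colon\R^n\to\R^{d\times(m+d)}$, equal to $(\sigma,0)$ on $K$, and a finitely supported centered law $\mu$ with identity covariance, such that
\begin{equation}\label{eq:euler}
 \Psi(z,y)\doteq x+hb(z)+\sqrt h\,\hat\sigma(z)y
\end{equation}
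preserves convexity for every affine $b$ and every $h>0$.
\end{proposition}

\begin{proof}
Using a cutoff away from $K$, we may assume that $\sigma$ is defined on $\R^n$ and has compact support $K'$. Let $h_K$ be the support function of $K$, and set
\[
 s(z)\doteq\int_{|e|=1}\bigl((e\cdot z-h_K(e))^+\bigr)^3\,\mathrm de.
\]
This function is of class $C^2$ and vanishes on $K$. Outside $K$ it is positive with positive definite Hessian. Set $\hat\sigma\doteq(\sigma,\Lambda s\Id)$, so that
\[
 \hat\sigma_p\cdot\partial_v^2\hat\sigma_p=\sigma_p\cdot\partial_v^2\sigma_p+\Lambda^2|p|^2\,s\,\partial_v^2s.
\]
For unit vectors $p,v$, the first term is positive on an open neighborhood $N$ of $K$ and zero outside $K'$. Since $K'\setminus N$ is compact, the sum is positive everywhere if $\Lambda$ is large.

Apply Lemma~\ref{lem:lattice}, in dimension $m+d$, to the pairs $(\hat\sigma(z),\partial_v^2\hat\sigma(z))$ with $z\in K'$ and $|v|=1$, together with the pair $((0,\Id),(0,\Id))$. The validity of \eqref{eq:lattice} for all $g$ is unaffected when $S$ and $W$ are multiplied by positive numbers. Hence \eqref{eq:lattice} holds for $(\hat\sigma(z),\partial_v^2\hat\sigma(z))$ at every $z\in\R^n$. Let $\mu$ be the resulting $\nu_k$, dilated to have identity covariance. For convex $g\in C^2$,
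\[
 \partial_v^2Pg=\Mean\bigl[\partial_v\Psi\cdot D^2g(\Psi)\,\partial_v\Psi\bigr]+\sqrt h\,\Mean\bigl[\nabla g(\Psi)\cdot(\partial_v^2\hat\sigma)\xi\bigr].
\]
The first term is non-negative by convexity. The second is non-negative by \eqref{eq:lattice}, applied to a translated and dilated copy of $g$. General convex $g$ follow by mollification.
\end{proof}

It remains to pass from a general outward root to one that satisfies \eqref{eq:strict}. Mollifying the root changes its square, so we mollify twice, at different scales.

\begin{lemma}\label{lem:smooth}
Let $a\in\cO(U)$, let $K\subset U$ be compact, and let $\varepsilon>0$. There is a smooth matrix function $\sigma$ near $K$, with finitely many columns, that satisfies \eqref{eq:strict} and $\|\sigma\sigma^\T-a\|\le\varepsilon$ on $K$.
\end{lemma}

\begin{proof}
Let $\sigma^0$ be an outward root with values in $H$, and set $\tau_p\doteq\sigma^0_p*\rho_\eta$. Average \eqref{eq:outward} over translates, use Jensen's inequality on the right side, and shrink the four points to one. This gives
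\[
 2|\partial_v\tau_p|^2\le\partial_v^2(a_p*\rho_\eta).
\]
Let $\tilde\sigma_p(z)$ be the element $w\mapsto\tau_p(z-w)$ of $L^2(\rho_\delta(w)\mathrm dw;H)$. It is smooth in $z$, and $|\tilde\sigma_p|^2=|\tau_p|^2*\rho_\delta$. Moreover,
\[
 2\,\tilde\sigma_p\cdot\partial_v^2\tilde\sigma_p=\partial_v^2\bigl(|\tau_p|^2*\rho_\delta\bigr)-2|\partial_v\tau_p|^2*\rho_\delta\ \ge\ \bigl(|\tau_p|^2-a_p*\rho_\eta\bigr)*\partial_v^2\rho_\delta.
\]
As $\eta\to0$, both $|\tau_p|^2$ and $a_p*\rho_\eta$ converge locally uniformly to $a_p$. Given $\beta>0$, we can therefore choose first $\delta$ and then $\eta$ so that, on $K$ and for all unit vectors $p,v$,
\[
 \bigl||\tilde\sigma_p|^2-a_p\bigr|<\beta^2,\qquad\tilde\sigma_p\cdot\partial_v^2\tilde\sigma_p>-\beta^2.
\]
The vectors appearing here form a compact set, so both inequalities survive orthogonal projection onto a suitable finite-dimensional subspace. To the resulting matrix, append the block $\beta(1+|z|^2)\Id$. This adds at least $2\beta^2$ to the scalar product and changes the covariance by $O(\beta^2)$ on $K$. Take $\beta$ small.
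\end{proof}

\section{Convexity for finite noise}\label{sec:finite}

We now show that no other construction reaches more diffusions than that of Section~\ref{sec:scheme}. The reason is that a convex test function can be affine near each of finitely many points. For such a function, the first term in the formula for $\partial_v^2Pg$ disappears.

We will use the following \emph{touching principle}: a continuous function on a convex set is convex if, at each point, it is touched from below by a function that is convex near that point. Otherwise, along some segment, the function minus its chord would have a positive maximum. At the first maximizer, the touching function minus the chord would be convex with a local maximum, hence locally constant. This would give an earlier maximizer.

\begin{lemma}\label{lem:local}
A finite system preserves convexity if and only if, for every $z_0\in\cZ$ and every strictly convex $g\in C^1(\R^d)$, the function
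\[
 c(z)\doteq\Mean\bigl[\nabla g(\Psi(z_0,\xi))\cdot\Psi(z,\xi)\bigr]
\]
is convex on a neighborhood of $z_0$ in $\cZ$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_r$ be the distinct values of $\Psi(z_0,\cdot)$ on $\supp\mu$. Let $\hat g$ be the maximum of the tangent planes of $g$ at these points. By strict convexity, $\hat g$ agrees with the $i$-th plane near $w_i$. By (H3), $P\hat g-c$ is then constant near $z_0$, which proves necessity.

Conversely, $Pg\ge Pg(z_0)+c-c(z_0)$, with equality at $z_0$. By the touching principle, $Pg$ is convex. Every convex function is a pointwise limit of smooth strictly convex ones.
\end{proof}

\begin{lemma}\label{lem:line}
Let $u\colon I\to\R$ and $\phi\colon I\to\R^M$ be continuous on an open interval $I$. Suppose that, for every $t_0\in I$, the function $u-|\phi-\phi(t_0)|^2$ is convex near $t_0$. Then $u$ and $\phi$ satisfy \eqref{eq:outward}.
\end{lemma}

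\begin{proof}
By the touching principle, $u$ is convex. Let the measure $\omega$ be its second derivative. Any subgradient $q$ of $u-|\phi-\phi(t_0)|^2$ at $t_0$ is also a subgradient of $u$. Hence, for $t$ near $t_0$,
\begin{equation}\label{eq:gauge}
 |\phi(t)-\phi(t_0)|^2\le u(t)-u(t_0)-q(t-t_0)\le|J|\,\omega(J),
\end{equation}
where $J$ is the closed interval with endpoints $t_0$ and $t$.

By compactness (Cousin's lemma), any $[s,t]\subset I$ splits into finitely many non-overlapping closed intervals $J$ for which \eqref{eq:gauge} holds. Each point lies in at most two of them, so the Cauchy--Schwarz inequality gives
\[
 |\phi(t)-\phi(s)|\le\bigl(2(t-s)\,\omega([s,t])\bigr)^{1/2}.
\]
A second application of the Cauchy--Schwarz inequality shows that $\phi$ is locally absolutely continuous.

At almost every $t_0$, the function $\phi$ is differentiable and $u$ has a second order expansion, in which $u''(t_0)$ is the density of the absolutely continuous part of $\omega$. At such points, \eqref{eq:gauge} gives $2|\phi'|^2\le u''$. The left side of \eqref{eq:outward} is therefore at least
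\[
 \omega([t_2,t_3])\ge2\int_{t_2}^{t_3}|\phi'|^2\ge2\,\frac{|\phi(t_3)-\phi(t_2)|^2}{t_3-t_2}.\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:finite}
Assume \emph{(H1)--(H3)}. The coefficients $(b,a)$ have a random walk approximation that preserves convexity if and only if $b$ is affine and $a$ has an outward root on $\cZ^\circ$.
\end{theorem}

\begin{proof}
We start with necessity. Consider a finite system that preserves convexity. Fix a positive definite matrix $Q$ and a line $z_t=z+tv$, restricted to $\cZ^\circ$. Set
\[
 \phi(t)\doteq Q^{1/2}\psi(z_t,\cdot)\in L^2(\mu;\R^d),\qquad u\doteq|\phi|^2.
\]
Apply Lemma~\ref{lem:local} at $z_{t_0}$ with $g(w)=\frac12|Q^{1/2}(w-\bar\Psi(z_{t_0}))|^2$. Since $\psi$ is centered, $c(z_t)=\phi(t_0)\cdot\phi(t)$. Hence
\[
 u(t)-|\phi(t)-\phi(t_0)|^2=2c(z_t)-u(t_0)
\]
is convex near $t_0$, and Lemma~\ref{lem:line} gives \eqref{eq:outward}. Letting $Q\to pp^\T$, we see that $\sigma_p(z)\doteq p\cdot\psi(z,\cdot)\in L^2(\mu)$ is an outward root of the covariance of the system. If a random walk approximation preserves convexity, then \eqref{eq:consistent} and Lemma~\ref{lem:cone}(iii) yield $a\in\cO(\cZ^\circ)$. By Lemma~\ref{lem:joint}, $b$ is a limit of affine functions, hence affine.

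For sufficiency, fix an interior point $\gamma_0$ of $\Gamma$ and set $K_k\doteq\{|x|\le k\}\times\Gamma$. For $\theta\in(0,1)$, the function $a(x,\gamma_0+\theta(\gamma-\gamma_0))$ has an outward root on an open convex set containing $\cZ$. It converges to $a$ uniformly on $K_k$ as $\theta\uparrow1$. Lemma~\ref{lem:smooth} and Proposition~\ref{prop:scheme} thus give $\hat\sigma_k$ and $\mu_k$ such that \eqref{eq:euler} preserves convexity for all $h$, and
\[
 \|\hat\sigma_k\hat\sigma_k^\T-a\|\le1/k\quad\text{on }K_k.
\]
Let $k=k(h)$ tend to infinity so slowly that $\sqrt h\,|\hat\sigma_k(z)y|\to0$ uniformly over $z\in K_k$ and $y\in\supp\mu_k$. Then \eqref{eq:consistent} holds.
\end{proof}

\begin{rem}[Several steps]
Splitting schemes, which are consistent only over several steps, give nothing new. Take a finite system that preserves convexity and a strictly convex $G\in C^1(\R^n)$. The tangent planes of $G$, Lemma~\ref{lem:local} and the touching principle show that $z\mapsto\Mean G(\Psi(z,\xi),\gamma)$ is convex. By approximation, this holds for every continuous convex $G$ on $\cZ$. Hence running several such systems in succession, with the action held fixed, gives again a finite system that preserves convexity.
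\end{rem}

\begin{rem}[Monotone costs]
The monotone-convex models of \cite{BF} allow nonlinear drifts, but monotonicity does not relax the condition on $a$. Suppose that a random walk approximation makes $Pg$ convex on $\cZ$ for all componentwise non-decreasing convex $g$. We claim that still $a\in\cO(\cZ^\circ)$.

Work on a compact segment in $\cZ^\circ$. Set $\mathbf 1\doteq(1,\dots,1)$ and $\eta_h\doteq\|Q\|\max|\psi_h|$, the maximum being over the segment and $\supp\mu_h$. By \eqref{eq:consistent}, $\eta_h\to0$. In the proof above, add $\eta_h\mathbf 1\cdot w$ to $g(w)$. The function $\hat g$ of Lemma~\ref{lem:local} is then non-decreasing, and we obtain \eqref{eq:outward} with $u=|\phi|^2+2\eta_h\mathbf 1\cdot\bar\Psi_h$. Affine terms do not affect \eqref{eq:outward}, so we may replace $\bar\Psi_h$ by $\bar\Psi_h-x=O(h)$. Let $Q\to pp^\T$ and divide by $h$. The extra term then tends to zero with $h$, and the argument for Lemma~\ref{lem:cone}(iii) proves the claim.
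\end{rem}

\section{Convexity for Gaussian noise}\label{sec:gauss}

We use the following classical factorization theorem; see \cite[Section~7]{CLR}. Let $T(r)$ be a real symmetric matrix polynomial of degree at most $2k$ in one variable, positive semidefinite for all real $r$. Then $T(r)=M(r)M(r)^\T$ for a real rectangular matrix polynomial $M$ of degree at most $k$.

\begin{theorem}\label{thm:gauss}
Assume \emph{(H1)} and \emph{(H3)}. For a Gaussian system with covariance $a$, the following are equivalent:
\begin{enumerate}[(i)]
\item the system preserves convexity;
\item $\bar\Psi$ is affine, and $\sqrt{a_p}$ is convex for every $p$;
\item $\bar\Psi$ is affine, and the restriction of $a$ to the intersection of $\cZ^\circ$ with any line has an outward root.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). The mean is affine by Lemma~\ref{lem:joint}. Suppose that $s(t)\doteq\sqrt{a_p(z_t)}$ exceeds its chord somewhere on a segment $(z_t)_{0\le t\le1}$. Choose a non-constant affine function $\ell$ with $\ell>s$ at $0$ and $1$, and with $\ell(t_0)<s(t_0)$ for some $t_0\in(0,1)$. Then $\ell>0$ on $[0,1]$, and we can write $p\cdot\bar\Psi(z_t)=\alpha\ell(t)+\beta$. For $g(w)=|p\cdot w-\beta|$,
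\[
 Pg(z_t)=\ell(t)\,H\bigl(s(t)/\ell(t)\bigr),\qquad H(r)\doteq\Mean|\alpha+r\zeta|,
\]
where $\zeta$ is a standard normal variable. The function $H$ is strictly increasing on $[0,\infty)$. Thus $Pg(z_t)-H(1)\ell(t)$ is negative at the endpoints and positive at $t_0$, which contradicts convexity.

(ii)$\Rightarrow$(i). Let $z_\lambda=(1-\lambda)z_0+\lambda z_1$ with $0<\lambda<1$. Set $A_0\doteq(1-\lambda)^2a(z_0)$ and $A_1\doteq\lambda^2a(z_1)$. By (ii) and the inequality $(\alpha+\beta)^2\le(1+r^2)\alpha^2+(1+r^{-2})\beta^2$,
\[
 r^4A_0+r^2\bigl(A_0+A_1-a(z_\lambda)\bigr)+A_1\ge0\quad\text{for all }r\in\R.
\]
Factor this polynomial with $M(r)=M_2r^2+M_1r+M_0$. Comparing the even coefficients gives
\[
 M_2M_2^\T=A_0,\qquad M_0M_0^\T=A_1,\qquad (M_2-M_0)(M_2-M_0)^\T=a(z_\lambda)+M_1M_1^\T.
\]
Let $\zeta$ now be a standard normal vector, and set $Y_0\doteq M_2\zeta/(1-\lambda)$ and $Y_1\doteq-M_0\zeta/\lambda$. Then $Y_i$ has covariance $a(z_i)$, while $Y\doteq(1-\lambda)Y_0+\lambda Y_1$ has covariance at least $a(z_\lambda)$. So $Y$ has the law of $\psi(z_\lambda,\xi)$ plus an independent centered vector. For convex $g$, Jensen's inequality yields
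\[
 Pg(z_\lambda)\le\Mean g\bigl(\bar\Psi(z_\lambda)+Y\bigr)\le(1-\lambda)Pg(z_0)+\lambda Pg(z_1).
\]

(iii)$\Rightarrow$(ii). Under \eqref{eq:strict}, we have $\partial_v^2|\sigma_p|\ge\sigma_p\cdot\partial_v^2\sigma_p/|\sigma_p|>0$. Apply Lemma~\ref{lem:smooth} on each line and pass to the limit. Convexity extends from $\cZ^\circ$ to $\cZ$ by continuity.

(ii)$\Rightarrow$(iii). Regard $a$ as a function of the parameter $t$ of the line. The $L^2$ norm of a family of non-negative convex functions is convex. Hence mollifying $a$ and adding a positive multiple of $\Id$ preserves the convexity of $s\doteq\sqrt{a_p}$. By Lemma~\ref{lem:cone}(iii), we may thus assume that $a$ is smooth and positive definite. For fixed $t$,
\[
 a_p+ra_p'+\tfrac12r^2a_p''=(s+rs')^2+r^2ss''\ge0.
\]
Factor $a+ra'+\frac12r^2a''$ with $M(r)=M_0+rM_1$, and set $L\doteq M_1M_0^\T a^{-1}$. Since $M_0^\T a^{-1}M_0$ is an orthogonal projection,
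\[
 La+aL^\T=a',\qquad LaL^\T\le M_1M_1^\T=\tfrac12a''.
\]

The solutions of the first relation are the matrices $L=(\frac12a'+N)a^{-1}$ with $N$ skew-symmetric. For $\varepsilon>0$, the condition $LaL^\T<\frac12a''+\varepsilon\Id$ is open in $(t,N)$ and convex in $N$. A partition of unity therefore gives a smooth choice $L(t)$ that satisfies it. Solve $\sigma'=L\sigma$ with $\sigma\sigma^\T=a$ at one point. Then $\sigma\sigma^\T=a$ everywhere, since both sides solve $X'=LX+XL^\T$. Moreover,
\[
 \sigma_p\cdot\sigma_p''=\tfrac12a_p''-p\cdot LaL^\T p\ge-\varepsilon|p|^2.
\]
Appending the block $\sqrt\varepsilon\,(1+t^2)\Id$ gives an outward root of $a+\varepsilon(1+t^2)^2\Id$. Let $\varepsilon\to0$ and use Lemma~\ref{lem:cone}(iii).
\end{proof}

Theorems~\ref{thm:finite} and~\ref{thm:gauss} together give an easily checked sufficient condition. Suppose that $b$ is affine and that $a(z)=\sum_ia^i(\ell_i(z))$ is a finite sum, where the $\ell_i$ are real affine functions and each $a^i\colon\R\to\mathbb S^d_+$ has $\sqrt{a^i_p}$ convex for all $p$. Then $(b,a)$ has a random walk approximation that preserves convexity.

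\section{Examples}\label{sec:examples}

\subsection{Dimensions one and two}

\begin{example}[Scalar state]\label{ex:scalar}
Let $d=1$. Then $a\in\cO(\cZ^\circ)$ if and only if $\sqrt a$ is convex, by Theorem~\ref{thm:gauss} and the observation after Lemma~\ref{lem:cone}. Finite and Gaussian noise thus lead to the same condition. In particular, $dX=(2+\sin X)\,dW$ has no random walk approximation that preserves convexity, although its semigroup preserves convexity \cite[Theorem~3.2]{JP1}.
\end{example}

\begin{example}[Beyond convex programs]\label{ex:program}
Let $d=2$, $v(t)\doteq(1+|t|,t)$, and $a(x)\doteq v(x_1)v(x_1)^\T$. For every affine $b$, the system
\[
 \Psi(z,y)=x+hb(z)+\sqrt h\,y\,v(x_1),\qquad y=\pm1\text{ with equal probability},
\]
preserves convexity. Indeed, up to an affine term, the function $c$ of Lemma~\ref{lem:local} is $\frac12\sqrt h\,q\cdot v(x_1)$, where $q\doteq\nabla g(\Psi(z_0,1))-\nabla g(\Psi(z_0,-1))$. It is affine near $z_0$ unless $x_1=0$ there. In that case $q_1=q\cdot v(0)\ge0$ by monotonicity of $\nabla g$, so $c$ is convex.

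We show that convex programs cannot produce this covariance, even in the limit. Say that an uncontrolled finite or Gaussian system is a \emph{convex program} if
\[
 Pg(x)=\inf_Y\{\Phi(x,Y)+\Mean g(Y)\}
\]
for all convex polynomials $g$ of degree at most two, where $\Phi$ is a convex function from $\R^d\times L^2(\Omega;\R^d)$ to $(-\infty,\infty]$ and $\Omega$ is some probability space. This form allows auxiliary decisions and convex constraints, since these can be minimized out.

Let $\tilde a$ be the covariance of such a system, and let $D(x)$ be the closure of $\{Y:\Phi(x,Y)<\infty\}$. Taking $g=0$ gives $\Phi\ge0$. Replacing $g$ by large multiples of itself then gives $Pg(x)=\inf_{Y\in D(x)}\Mean g(Y)$. Hence every $Y\in D(x)$ has mean $\bar\Psi(x)$ and covariance at least $\tilde a(x)$. The element $Y(x)$ of least norm has covariance exactly $\tilde a(x)$, because the traces agree. With $x_\lambda=(1-\lambda)x+\lambda x'$, we have $(1-\lambda)Y(x)+\lambda Y(x')\in D(x_\lambda)$. The root $\sigma_p\doteq p\cdot(Y-\bar\Psi)$ therefore satisfies
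\begin{equation}\label{eq:cp}
 |\sigma_p(x_\lambda)|\le|(1-\lambda)\sigma_p(x)+\lambda\sigma_p(x')|,
\end{equation}
which is the Hilbert space form of the condition in \cite{LP}. As in Lemma~\ref{lem:cone}(iii), the existence of such a root passes to positive multiples and pointwise limits.

Suppose that our $a$ had such a root. Along $x=(t,0)$, write $\sigma_p=(p\cdot v(t))\,e(t)$ with unit vectors $e(t)$. For $p=(1,-1)$ we have $p\cdot v=1$ on $t\ge0$, so \eqref{eq:cp} forces $e$ to be constant there. The choice $p=(1,1)$ does the same on $t\le0$. Now take $p=(1,-4)$, the endpoints $t=-1$ and $t=1$, and $\lambda=3/4$. The right side of \eqref{eq:cp} is zero and the left side is $1/2$, a contradiction.
\end{example}

\begin{example}[A sign obstruction in the plane]\label{ex:plane}
Let $d=2$. For $k\in\mathbb Z$, let $r_k$ and $v_k$ be the unit vectors with angles $2\pi k/3$ and $\pi k/3$. Let $C_k$ be the cone spanned by $r_k$ and $r_{k+1}$, and let $T_k$ be the linear map sending these vectors to $v_k$ and $v_{k+1}$. Then $T_{k+3}=-T_k$, so
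\[
 a(x)\doteq(T_kx)(T_kx)^\T,\qquad x\in C_k,
\]
is well defined and continuous.

Since $r_{k-1}+r_{k+1}=-r_k$ and $v_{k-1}+v_{k+1}=v_k$, we have $(T_k-T_{k-1})x=2\beta(x)v_k$, where $\beta$ is linear with $\beta(r_k)=0$ and $\beta(r_{k+1})=1$. Near the open ray through $r_k$,
\[
 \sqrt{a_p(x)}=\bigl|p\cdot T_{k-1}x+2\beta(x)^+\,p\cdot v_k\bigr|.
\]
Either $p\cdot v_k=0$, or the expression inside the bars has the sign of $p\cdot v_k$ near that ray. In both cases the function is locally convex. So $\sqrt{a_p}$ is convex along lines that miss the origin, and by continuity along all lines. By Theorem~\ref{thm:gauss}, the Gaussian Euler scheme with any affine drift preserves convexity.

Suppose that $\sigma$ is an outward root. On $C_k\setminus\{0\}$, write $\sigma_p(x)=(p\cdot T_kx)\,e_k(x)$ with unit vectors $e_k(x)$. Given linearly independent $x,x'\in C_k$, choose $p$ with $p\cdot T_kx=p\cdot T_kx'=1$. Then $a_p$ is constant between $x$ and $x'$, and \eqref{eq:outward} and continuity give $e_k(x)=e_k(x')$. Hence each $e_k$ is constant. The common rays give $e_0=e_1=e_2=e_3$, while $T_3=-T_0$ gives $e_3=-e_0$. This is impossible, so by Theorem~\ref{thm:finite} no random walk approximation preserves convexity.

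This obstruction depends on (H3). If a jump across one ray is allowed, the argument of Example~\ref{ex:program}, applied away from the origin, shows that the increments $\pm\sqrt h\,T_kx$ make $Pg$ convex for all convex $g$.
\end{example}

\subsection{Dimension three}

Our last example is smooth and does not depend on (H3). Set
\begin{equation}\label{eq:choi}
 a(x)\doteq\begin{pmatrix}x_1^2+x_3^2&-x_1x_2&-x_1x_3\\-x_1x_2&x_2^2+x_1^2&-x_2x_3\\-x_1x_3&-x_2x_3&x_3^2+x_2^2\end{pmatrix},
\end{equation}
so that $a_p(x)$ is the biquadratic form of \cite{CL}. We recall two known properties, with their proofs.

First, $a(x)\ge0$. The principal minors of order at most two are clearly non-negative, and
\[
 \det a=x_1^4x_2^2+x_2^4x_3^2+x_3^4x_1^2-3x_1^2x_2^2x_3^2\ge0
\]
by the inequality of arithmetic and geometric means.

Second, \emph{if $\tau\colon\R^3\to\R^3$ is affine and $\tau\tau^\T\le a$, then $\tau=0$.} Since $a(0)=0$, we can write $p\cdot\tau(x)=\sum c_{ij}x_ip_j$. This expression vanishes at the zeros of $a_p(x)$. With $e_i$ the standard basis and indices modulo three, the zeros $(x,p)=(e_{i+1},e_i)$ give $c_{i+1,i}=0$. The zeros $x=p\in\{\pm1\}^3$ give $c_{ij}+c_{ji}=0$ for $i\ne j$. So $(c_{ij})$ is diagonal. At $x=e_{i+1}+te_i$ and $p=e_i+te_{i+1}$, the inequality reads $(c_{ii}+c_{i+1,i+1})^2t^2\le t^4$. All three sums therefore vanish, and hence so does the diagonal.

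\begin{theorem}\label{thm:choi}
Let $d=3$, let $b$ be affine, and let $a$ be given by \eqref{eq:choi}. For every $\varepsilon\ge0$ and every step size, the Gaussian Euler scheme for $(b,a+\varepsilon\Id)$ preserves convexity. For all sufficiently small $\varepsilon\ge0$, no random walk approximation of $(b,a+\varepsilon\Id)$ makes $Pg$ convex for all convex $g$, even if its system functions are only required to be Borel measurable.
\end{theorem}

\begin{proof}
For each $p$, the function $\sqrt{a_p}$ is a seminorm. Hence $(a_p+\varepsilon|p|^2)^{1/2}$ is convex, and Theorem~\ref{thm:gauss} gives the first claim. For the second, we fix an action and regard all functions as functions of $x$.

Let $\mathcal C$ be the set of symmetric $3\times3$ matrix polynomials $T(v)$ of degree at most two in $v\in\R^3$ such that
\[
 T(v)\ge\sum_i\tau_i(v)\tau_i(v)^\T\quad\text{for all }v,\text{ with equality at }v=0,
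\]
for finitely many affine maps $\tau_i$. This is a convex cone. It is closed, because the sum is encoded by a positive semidefinite $12\times12$ matrix whose trace is bounded in terms of $T$. For a matrix function $\tilde a$, write
\[
 T_x\tilde a(v)\doteq\tilde a(x)+\partial_v\tilde a(x)+\tfrac12\partial_v^2\tilde a(x).
\]
Let $\mathcal S$ be the set of $\tilde a\colon\R^3\to\mathbb S^3_+$ such that all $\tilde a_p$ are convex and $T_x(\tilde a*\rho_\delta)\in\mathcal C$ for all $x$ and $\delta$. Pointwise convergence of finite convex functions is locally uniform, so $\mathcal S$ is a cone closed under pointwise limits.

The function \eqref{eq:choi} is not in $\mathcal S$. Otherwise, letting $\delta\to0$ would give $a(x+\cdot)=T_xa\in\mathcal C$. The second property above would then force $a(x)=0$ for every $x$. By closedness, $a+\varepsilon\Id\notin\mathcal S$ for small $\varepsilon$. In view of \eqref{eq:consistent}, it remains to show the following: if a finite Borel system makes $Pg$ convex for all convex $g$, then its covariance $\tilde a$ lies in $\mathcal S$.

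For such a system, $\bar\Psi$ is affine. The law of $\Psi(x,\xi)$ is weakly continuous in $x$, since every compactly supported $C^2$ function is a difference of convex functions. Fix $x_0$, let $w_1,\dots,w_r$ be the atoms of the law at $x_0$, and let $\pi(w)$ be the atom nearest to $w$. Subsets of $\supp\mu$ have only finitely many possible masses. Hence, for any small radius and all $x$ close enough to $x_0$, the ball of that radius around $w_i$ carries exactly the mass that $w_i$ has at $x_0$. In particular, $\pi(\Psi(x,\xi))$ has mean $\bar\Psi(x_0)$.

Let $Q$ be positive definite, write $|w|_Q^2\doteq w\cdot Qw$, and let $\hat g$ be the maximum of the tangent planes of $g(w)=|w-\bar\Psi(x_0)|_Q^2$ at the $w_i$. Near the atoms, $g(w)-\hat g(w)=|w-\pi(w)|_Q^2$. Separating means from fluctuations, we find for $x$ near $x_0$ that
\begin{gather*}
 P\hat g(x)=\tr(Q\tilde a(x))-D_Q(x),\\
 D_Q(x)\doteq\Mean\bigl|\psi(x,\xi)-\pi(\Psi(x,\xi))+\bar\Psi(x_0)\bigr|_Q^2.
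\end{gather*}
Here $D_Q\ge0=D_Q(x_0)$. The function $\tr(Q\tilde a)=Pg-|\bar\Psi-\bar\Psi(x_0)|_Q^2$ is continuous, so it is convex by the touching principle. Thus all $\tilde a_p$ are convex. By Alexandrov's theorem \cite[Section~6.4]{EG}, $\tilde a$ has a second order expansion at almost every $x_0$. At such a point, the convex function $P\hat g$ lies above the tangent plane of $\tr(Q\tilde a)$, so
\begin{equation}\label{eq:DQ}
 D_Q(x_0+v)\le\tfrac12\tr\bigl(Q\,\partial_v^2\tilde a(x_0)\bigr)+o(|v|^2).
\end{equation}

The finitely many Borel maps $\Psi(\cdot,y)$, $y\in\supp\mu$, are approximately continuous at almost every $x_0$. For $x$ in a set of density one at such a point, $\pi(\Psi(x,y))=\Psi(x_0,y)$ for all these $y$, and hence
\[
 D_Q(x)=\Mean|\psi(x,\xi)-\psi(x_0,\xi)|_Q^2.
\]
By \eqref{eq:DQ} with $Q=\Id$, the difference quotients of each $\psi(\cdot,y)$ have a finite approximate upper limit almost everywhere. A map with this property is approximately differentiable almost everywhere \cite[Theorem~3.1.8]{Fe}. With $\partial_v\psi$ denoting the approximate derivative, \eqref{eq:DQ} for all $Q$ gives $\frac12\partial_v^2\tilde a\ge\Mean[\partial_v\psi\,\partial_v\psi^\T]$ almost everywhere. The product rule for $\tilde a=\Mean[\psi\psi^\T]$ then yields
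\[
 T_{x_0}\tilde a(v)\ge\Mean\bigl[(\psi+\partial_v\psi)(\psi+\partial_v\psi)^\T\bigr],
\]
with equality at $v=0$. So $T_{x_0}\tilde a\in\mathcal C$ for almost every $x_0$.

Finally, the distributional Hessian of a convex function is its almost everywhere Hessian plus a positive semidefinite singular measure. Hence $T_x(\tilde a*\rho_\delta)$ is the sum of $\int T_{x-w}\tilde a\;\rho_\delta(w)\,\mathrm dw\in\mathcal C$ and a positive semidefinite term that vanishes at $v=0$. It therefore lies in $\mathcal C$, and $\tilde a\in\mathcal S$.
\end{proof}

\bigskip
To summarize, within the framework of \cite{BF}, with finite noise and arbitrary convex costs, the diffusions that can be reached are exactly those with affine drift and an outward root. They include diffusions that convex programs in the same state variable cannot approximate, and they exclude some for which the Gaussian Euler scheme preserves convexity. Three matters are left open. Our proof of Lemma~\ref{lem:lattice} uses compactness and gives no bound on the number of noise values. For discontinuous system functions we have only the necessary condition from the proof of Theorem~\ref{thm:choi}. Schemes whose probabilities depend on the state or the action are not covered by our results.

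\begin{thebibliography}{99}
\bibitem{BF} G.~Bet and M.~Fischer. An algorithm to construct subsolutions of convex optimal control problems. arXiv:2103.00936, 2021.
\bibitem{C} M.-D.~Choi. Positive semidefinite biquadratic forms. \emph{Linear Algebra Appl.}, 12:95--100, 1975.
\bibitem{CL} M.-D.~Choi and T.-Y.~Lam. Extremal positive semidefinite forms. \emph{Math. Ann.}, 231:1--18, 1977.
\bibitem{CLR} M.-D.~Choi, T.-Y.~Lam, and B.~Reznick. Real zeros of positive semidefinite forms.~I. \emph{Math. Z.}, 171:1--26, 1980.
\bibitem{EJS} N.~El Karoui, M.~Jeanblanc-Picqu\'e, and S.~E.~Shreve. Robustness of the Black and Scholes formula. \emph{Math. Finance}, 8:93--126, 1998.
\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Fe} H.~Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{G} O.~Gu\'eant. Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404, 2026.
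\bibitem{JT} S.~Janson and J.~Tysk. Preservation of convexity of solutions to parabolic equations. \emph{J. Differential Equations}, 206:182--226, 2004.
\bibitem{JP1} B.~Jourdain and G.~Pag\`es. Convex ordering of solutions to one-dimensional SDEs. arXiv:2312.09779, 2023.
\bibitem{JP2} B.~Jourdain and G.~Pag\`es. Convex comparison of Gaussian mixtures. arXiv:2410.07958, 2024.
\bibitem{KD} H.~J.~Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, second edition, 2001.
\bibitem{LM} P.-L.~Lions and M.~Musiela. Convexity of solutions of parabolic equations. \emph{C. R. Math. Acad. Sci. Paris}, 342:915--921, 2006.
\bibitem{LP} Y.~Liu and G.~Pag\`es. Functional convex order for the scaled McKean--Vlasov processes. \emph{Ann. Appl. Probab.}, 33, 2023.
\bibitem{PP} M.~V.~F.~Pereira and L.~M.~V.~G.~Pinto. Multi-stage stochastic optimization applied to energy planning. \emph{Math. Programming}, 52:359--375, 1991.
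\bibitem{R} C.~Reisinger. The non-locality of Markov chain approximations to two-dimensional diffusions. arXiv:1605.06348, 2016.
\bibitem{Ro} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
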